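# Monotonic Minimax Estimators of a 2 × 2 Covariance Matrix with a Prescribed Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A $2\times2$ covariance matrix is to be estimated, under the entropy loss, from a Wishart matrix with $n$ degrees of freedom. We find all the matrix groups $G$ for which a $G$-equivariant minimax estimator exists for every $n$. They are the groups which leave a line invariant and the groups whose critical exponent $\theta$ is at most $1/2$. Some of these groups are not amenable, and the estimators can always be taken monotonic. When $\theta>1/2$, equivariance raises the minimax risk by $(2\theta-1)^2n^{-2}(1+o(1))$. For large $n$ the threshold $1/2$ persists in every dimension. This gives minimax estimators equivariant under Kronecker products and identifies the block diagonal groups compatible with minimaxity.

**Key words:** minimax, equivariant, monotonic, Hunt–Stein theorem, critical exponent, entropy loss.

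## 1. Introduction.

We observe $S\sim W_p(\Sigma,n)$, $n\ge p\ge2$, and estimate $\Sigma$ with the loss
$$L(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p .$$
Our main concern is $p=2$. Write $g\cdot S=gSg^t$. Given a subgroup $G$ of $GL_p(\mathbb R)$, an estimator is $G$-equivariant if $\hat\Sigma(g\cdot S)=g\cdot\hat\Sigma(S)$ for all $g\in G$.

Let $S=TT^t$, with $T$ lower triangular and $t_{ii}>0$, and let $d_i=(n+p+1-2i)^{-1}$. James and Stein (1961) showed that $\hat\Sigma_T=T\operatorname{diag}(d_1,\dots,d_p)T^t$ is minimax, whereas the best $GL_p$-equivariant estimator $S/n$ is not. With $c_n=E\log\det(\Sigma^{-1}S)$, their constant risks are $M_n=-\sum\log d_i-c_n$ and $U_n=p\log n-c_n$. Thus
$$U_n-M_n=b\,n^{-2}+O(n^{-4}),\qquad b=p(p^2-1)/6. \tag{1.1}$$

Sharma and Krishnamoorthy (1983) and Takemura (1984) obtained an orthogonally equivariant minimax estimator $\hat\Sigma_0$ by averaging the rotated copies of $\hat\Sigma_T$. For $p=2$, Perron (1990) changed the weights appearing in $\hat\Sigma_0$ and obtained two classes $\mathcal C$ and $\mathcal D$. He gave conditions for their members to be minimax, and to be monotonic, that is, to respect the order of the eigenvalues of $S$. For general $p$, see Dey and Srinivasan (1985), Perron (1992) and Sheena and Takemura (1992).

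This construction exchanges triangular symmetry for orthogonal symmetry without losing minimaxity. We ask which other symmetries a minimax estimator can be given. The Hunt–Stein theorem allows the amenable groups (cf. Bondar and Milnes 1981), and (1.1) excludes $GL_p$. We know of no earlier result which locates the boundary between these cases.

Let $H$ be the closure of $\{|\det g|^{-1/p}g:g\in G\}$. We suppose that $H$ is unimodular, with Haar measure $dh$. For $p=2$ this is automatic unless $G$ leaves a line invariant (Proposition 2.1). If $h$ has singular values $\sigma_1\ge\dots\ge\sigma_p$, set
$$\kappa(h)=\prod_{i<j}\frac{\sigma_i}{\sigma_j},\qquad \theta=\inf\Big\{\gamma\ge0:\int_H\kappa(h)^{-\gamma}dh<\infty\Big\}. \tag{1.2}$$
For $p=2$ and $H$ discrete, $\theta$ is the classical critical exponent of a Fuchsian group. Denote by $M_n(G)$ the infimum of the maximum risk over the $G$-equivariant estimators.

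Monotonicity also has a meaning for every group when $p=2$. A *reflection* is a matrix with eigenvalues $1$ and $-1$. We call $\hat\Sigma$ *$G$-monotonic* if $\hat\Sigma(S)-r\cdot\hat\Sigma(S)$ is a nonnegative multiple of $S-r\cdot S$ for all $S$ and all reflections $r\in H$. For $r=\operatorname{diag}(1,-1)$, this forbids reversing the sign of the sample correlation. For an $O(2)$-equivariant estimator which replaces the eigenvalues $\ell_i$ of $S$ by $\varphi_i$, the multiple is $(\varphi_1-\varphi_2)/(\ell_1-\ell_2)$, so we recover Perron's definition.

Our main result concerns $p=2$ and groups with no invariant line. It has two parts.

* If $\theta\le1/2$, then for every $n\ge2$ there is a $G$-equivariant, $G$-monotonic estimator whose risk is everywhere smaller than $M_n$.
* If $\theta>1/2$, then $n^2(M_n(G)-M_n)\to(2\theta-1)^2$.

Amenability is therefore not the dividing line. Example 2.1 gives two free groups, one on each side.

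We use two classes of estimators, $\mathcal E$ and $\mathcal F$. An element of $\mathcal E$ (here $p=2$) is determined by a number $\beta\in[1/2,1]$ and a probability $\nu$ on the compact set $\mathcal V$ of nonnegative definite matrices of trace one. Put $t_V=\operatorname{tr}(S^{-1}V)$ and
$$Q(S)=\int V\,t_V^{-\beta-1}\,d\nu(V)\Big/\int t_V^{-\beta}\,d\nu(V). \tag{1.3}$$
The eigenvalues of $S^{-1}Q$ are $(1\pm y)/2$, where $y\in[0,1]$ and $y^2=1-4\det(S^{-1}Q)$. The estimator is
$$\hat\Sigma^{\beta,\nu}(S)=\frac{\big(\sqrt{N+4\beta^2y^2}-2\beta\big)S+4\beta\,Q(S)}{N},\qquad N=n^2-4\beta(1-\beta). \tag{1.4}$$
The building block is $V/t_V$. The estimator $d_1S+(d_2-d_1)V/t_V$ is a rotated copy of $\hat\Sigma_T$ when $V$ has rank one. When $V=I/2$, it is the member of $\mathcal C$ with weight $\ell_1/(\ell_1+\ell_2)$.

The class $\mathcal F$ is defined for all $p$. Let
$$\omega(S)=\prod_i t_{ii}^{-(p+1-2i)},\qquad \omega_g(S)=\omega(g^{-1}\cdot S),\qquad B_g(S)=g\cdot\hat\Sigma_T(g^{-1}\cdot S).$$
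For $\theta<\beta\le1/2$, set
$$\hat\Sigma^\beta=\int_H\int_{O(p)}B_{hk}\,\omega_{hk}^\beta\,dk\,dh\Big/\int_H\int_{O(p)}\omega_{hk}^\beta\,dk\,dh. \tag{1.5}$$

Section 2 treats $\mathcal E$, Section 3 bounds $M_n(G)$ from below, and Section 4 treats $\mathcal F$ and its applications. The upper bounds rest on Stein's unbiased estimate of risk. Mixing estimators with data-dependent weights is an idea of George (1986), and square-root weights appear in Leung and Barron (2006). The passage to the critical exponent follows Patterson (1976).

The lower bound combines two known links. Levit (1980) and Bickel (1981) relate second order minimax risk to the bottom of a spectrum. The Elstrodt–Patterson–Sullivan theorem (Sullivan 1987; Anker and Zhang 2022 in higher rank) relates the bottom of the spectrum to the critical exponent. Hyperbolic geometry was used in the $2\times2$ Wishart model by Komaki (2009). For reductive $H$, the inequality $\theta\le1/2$ is the temperedness criterion of Benoist and Kobayashi (2015).

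## 2. Properties of $\mathcal E$.

We first fix some notation, valid for all $p$. Give the cone of positive definite matrices the complete invariant Riemannian metric $|B|^2=\frac12\operatorname{tr}\{(S^{-1}B)^2\}$. Its volume $dS$ is proportional to $(\det S)^{-(p+1)/2}\prod_{i\ge j}ds_{ij}$. Let $\mathcal X=\{S:\det S=1\}$. For $|\det h|=1$,
$$\operatorname{dist}(I,h\cdot I)=\Big(2\sum_i\log^2\sigma_i\Big)^{1/2}\le\log\kappa(h). \tag{2.1}$$
When $p=2$, equality holds and $\mathcal X$ is the hyperbolic plane of curvature $-1$. In the rest of this section $p=2$, except in Lemma 2.1 and the notation preceding it.

Suppose that $G$ leaves invariant the line spanned by a unit vector $v$. Take $\beta=1/2$ and $\nu$ concentrated at $vv^t$. Then (1.4) is a rotated copy of $\hat\Sigma_T$, so it is minimax, and it is $G$-equivariant. It is also $G$-monotonic, because $r\cdot Q=Q$ for each reflection $r\in H$. Only the groups with no invariant line remain.

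**Proposition 2.1.** If $G$ has no invariant line, then $H$ is unimodular and $\theta\le1$.

**Proof.** The Lie algebra $\mathfrak h\subset\mathfrak{sl}_2$ of $H$ is normalized by $H$. If it had dimension two, or were spanned by a nonzero nilpotent matrix, the common kernel of its nilpotent elements would be an invariant line. Hence $\mathfrak h$ is $0$, or $\mathfrak{sl}_2$, or the span of some $Y$ with $\det Y\ne0$. In the last case $hYh^{-1}=\pm Y$ for $h\in H$. In all three cases conjugation acts on $\mathfrak h$ with determinant $\pm1$, so $H$ is unimodular.

The Haar measure of $\{h:\operatorname{dist}(h\cdot I,x)\le1\}$ is bounded uniformly in $x$, by left invariance. Integrating over $x$ in the disc of radius $t+1$ about $I$ shows that $\{h:\log\kappa(h)\le t\}$ has measure $O(e^t)$. Therefore $\theta\le1$. QED.

**Theorem 2.1.** (monotonicity property). Suppose that $G$ has no invariant line, and let $\beta=\max(\theta,1/2)$. There is a $\nu$ such that $\hat\Sigma^{\beta,\nu}$ is $G$-equivariant and $G$-monotonic for all $n\ge2$.

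**Proof.** Since $\operatorname{tr}(hh^t)=\kappa(h)+1/\kappa(h)$, we may define, for $\gamma>\theta$,
$$Q_\gamma(S)=\int_H hh^t\{\operatorname{tr}(S^{-1}hh^t)\}^{-\gamma-1}dh\Big/\int_H\{\operatorname{tr}(S^{-1}hh^t)\}^{-\gamma}dh. \tag{2.2}$$
This function is $H$-equivariant and homogeneous of degree one, hence $G$-equivariant. It has the form (1.3) with exponent $\gamma$. The measure, say $\nu_\gamma$, is the law of $hh^t/\operatorname{tr}(hh^t)$ when $h$ has density proportional to $\{\operatorname{tr}(hh^t)\}^{-\gamma}$.

Let $r\in H$ be a reflection. Express $S$, $V=hh^t$ and $Q_\gamma$ in coordinates where $r=\operatorname{diag}(1,-1)$. The substitution $h\to rh$ preserves $dh$ and changes $V$ only through the sign of $v_{12}$. Since
$$t_V=(s_{22}v_{11}+s_{11}v_{22}-2s_{12}v_{12})/\det S,$$
the number $v_{12}(t_V^{-\gamma-1}-t_{r\cdot V}^{-\gamma-1})$ is a nonnegative multiple of $s_{12}$. The same is then true of the off-diagonal entry of $Q_\gamma(S)$. Thus $Q_\gamma$ is $G$-monotonic.

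Choose $\gamma_j\downarrow\beta$ such that $\nu_{\gamma_j}$ converges weakly on $\mathcal V$, to $\nu$ say. Then $Q_{\gamma_j}$ converges pointwise to the function $Q$ of (1.3), which is therefore $G$-equivariant and $G$-monotonic. The coefficient of $S$ in (1.4) is $G$-invariant, and it is nonnegative because $N-4\beta^2=n^2-4\beta\ge0$. QED.

When $\theta<1/2$ no limit is needed, and we may use $Q=Q_{1/2}$.

To study the risk, regard an estimator $B$ as a vector field on the cone, and write $\partial_B$ for differentiation along $B$. Its divergence with respect to $dS$ is
$$\operatorname{div}B=\sum_{i\ge j}\frac{\partial B_{ij}}{\partial s_{ij}}-\frac{p+1}2\operatorname{tr}(S^{-1}B).$$
Set
$$J(B)=n\operatorname{tr}(S^{-1}B)+2\operatorname{div}B,\qquad \alpha(B)=p-J(B)+\log\det(S^{-1}B)-\sum_i\log d_i .$$

**Lemma 2.1.** (after Stein 1977). Suppose that the eigenvalues of $S^{-1}B$ stay in a compact subset of $(0,\infty)$, and that $B$ is $C^1$ outside a closed semialgebraic set $Z$ of codimension at least two. If $\alpha(B)\ge F$ a.e., with $F$ bounded, then $R(\Sigma,B)\le M_n-E_\Sigma F$.

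**Proof.** The density of $S$ with respect to $dS$ is
$$f(S|\Sigma)=\text{const}\cdot\det(\Sigma^{-1}S)^{n/2}\exp\{-\operatorname{tr}(\Sigma^{-1}S)/2\},$$
so $2\operatorname{div}(fB)=f\{J(B)-\operatorname{tr}(\Sigma^{-1}B)\}$.

Choose Lipschitz functions $0\le\eta_j\le1$, with compact supports disjoint from $Z$, such that $\eta_j\to1$ a.e. and $E|\nabla\eta_j|\to0$. This is possible because the metric is complete and the $\varepsilon$-neighborhood of $Z$ has volume $O(\varepsilon^2)$ in each compact set. From $\int\operatorname{div}(\eta_jfB)\,dS=0$ we get
$$E\,\eta_j\operatorname{tr}(\Sigma^{-1}B)\le E\,\eta_j\Big\{p-F+\log\det(S^{-1}B)-\sum_i\log d_i\Big\}+2E\,\partial_B\eta_j .$$
As $|B|$ is bounded, the result follows on letting $j\to\infty$. QED.

**Theorem 2.2.** For every element of $\mathcal E$, every $n\ge2$ and every $\Sigma$,
$$R(\Sigma,\hat\Sigma^{\beta,\nu})\le M_n+\log\Big(1+\frac{(2\beta-1)^2}{n^2-1}\Big)-\frac1N\,E_\Sigma\Big(n-\sqrt{N+4\beta^2y^2}\Big)^2 . \tag{2.3}$$

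**Proof.** Let $w_V=t_V^{-\beta}/\int t_{V'}^{-\beta}d\nu(V')$, and let $\langle\cdot\rangle$ denote the mean under $w_V\,d\nu$. Put $Q_V=V/t_V$ and $P_V=S^{-1}Q_V$. Then $Q=\langle Q_V\rangle$, and we write $P=S^{-1}Q=\langle P_V\rangle$. From $\partial_B\log t_V=-\operatorname{tr}(S^{-1}BP_V)$ we obtain
$$\operatorname{div}Q_V=-\tfrac32+\operatorname{tr}P_V^2,\qquad \partial_{Q_V}\log w_V=\beta\operatorname{tr}\{P_V(P_V-P)\}.$$
Since $\operatorname{tr}P_V^2\le1$ and $\operatorname{tr}P^2=(1+y^2)/2$,
$$\operatorname{div}Q=-\tfrac32+(1+\beta)\langle\operatorname{tr}P_V^2\rangle-\beta\operatorname{tr}P^2\le-\tfrac12+\tfrac\beta2(1-y^2).$$

Write $B=\hat\Sigma^{\beta,\nu}$ and $a=\sqrt{N+4\beta^2y^2}$. The eigenvalues of $S^{-1}B$ are $(a\pm2\beta y)/N$. They are bounded and their product is $1/N$. The function $a$ is smooth and scale invariant, and $\operatorname{div}S=0$, so the multiple of $S$ in (1.4) has divergence zero. Using $2na=n^2+a^2-(n-a)^2$, we find
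$$\begin{aligned}NJ(B)&=2na+8\beta\operatorname{div}Q\\&\le n^2+N+4\beta^2y^2-(n-a)^2-4\beta+4\beta^2(1-y^2)\\&=2N-(n-a)^2 .\end{aligned}$$
Hence $\alpha(B)\ge(n-a)^2/N-\log\{N/(n^2-1)\}$. As $N=n^2-1+(2\beta-1)^2$, Lemma 2.1 gives (2.3). QED.

**Corollary 2.1.** If $G$ has no invariant line and $\theta\le1/2$, the estimator of Theorem 2.1 is minimax for every $n\ge2$. Its risk is smaller than $M_n$ at every $\Sigma$.

**Proof.** Here $\beta=1/2$, so the logarithm in (2.3) vanishes. The square in the last term vanishes only if $y=1$, that is, if $Q(S)$ has rank one. This would force $\nu$ to be concentrated at one matrix of rank one. By equivariance, the range of that matrix would be an invariant line. QED.

**Example 2.1.** Let $G$ be generated by $\operatorname{diag}(t,1/t)$, $t\ge6$, and its conjugate by the rotation of $45^\circ$. The two generators and their inverses stretch four lines, spaced $45^\circ$ apart. Let $g$ be one of these four matrices, and let $v$ lie within $60^\circ$ of its line. Then $|gv|\ge3|v|$, and $gv$ lies within $15^\circ$ of that line. So $gv$ lies within $60^\circ$ of the line of each of the four matrices other than $g^{-1}$.

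It follows that each of the $4\cdot3^{m-1}$ reduced words of length $m$ has $\kappa\ge9^m$. Thus $G$ is discrete and free, hence not amenable, and $\theta\le1/2$. Corollary 2.1 applies.

The group generated by $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose is also free on two generators. It has finite index in $SL_2(\mathbb Z)$, so $\theta=1$. By the next section, equivariance under this group costs asymptotically as much as equivariance under $GL_2$.

## 3. Properties of $M_n(G)$.

In this section $p\ge2$ is arbitrary. Let $\tilde H=\{th:t>0,\ h\in H\}$. We first pass from $G$ to $\tilde H$.

**Lemma 3.1.** Suppose that a $G$-equivariant estimator $\hat\Sigma$ has risk at most $c<\infty$ everywhere. Then there is an estimator $B$, with risk at most $c$, such that for each $g\in\tilde H$ we have $B(g\cdot S)=g\cdot B(S)$ for almost all $S$.

**Proof.** The estimators $e^{-t}\hat\Sigma(e^tS)$ are $G$-equivariant and have risk at most $c$. They are bounded in $L^1(P_I)$, since $L(I,B)\ge\frac12\operatorname{tr}B-p$. Let
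$$B_j(S)=j^{-1}\int_0^je^{-t}\hat\Sigma(e^tS)\,dt .$$
By the theorem of Komlós (1967), a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge a.e. Let $B$ be such a limit for $(B_j)$. Convexity of the loss and Fatou's lemma show that $B$ is a.e. positive definite and has risk at most $c$.

For fixed $t$, the difference $e^{-t}B_j(e^tS)-B_j(S)$ has $L^1$ norm $O(1/j)$. So $B$ is a.e. equivariant under each positive scalar, as well as under each element of $G$. The matrices $g$ under which $B$ is a.e. equivariant form a group. This group is closed, because $g\mapsto g^{-1}\cdot B(g\cdot S)$ is continuous in probability. It therefore contains $\tilde H$. QED.

For a function $u$ on $\mathcal X$, write $\bar u(x)=\int_Hu(h\cdot x)\,dh$. Let $v(x)=\exp\{-C_0\operatorname{dist}(I,x)\}$. Volumes in $\mathcal X$ grow at most exponentially. By the counting argument of Proposition 2.1, we may therefore fix $C_0$ so that $v$ is integrable and $\bar v$ is finite. Then $\chi=v/\bar v$ satisfies $\bar\chi=1$, and it plays the role of a fundamental domain. Unimodularity gives
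$$\int\chi\,\bar u\,dx=\int u\,dx \tag{3.1}$$
for $u$ nonnegative or integrable. For $H$-invariant $\phi$, put $\|\phi\|^2=\int\chi\phi^2dx$.

We shall use the following consequence of Anker and Ji (1999, Theorem 4.2.2), written for our metric. The spectrum of $-\Delta$ on $\mathcal X$ starts at $b/4$. For $\zeta>0$ the kernel $K_\zeta$ of $(-\Delta-b/4+\zeta^2)^{-1}$ is positive, and there is a constant $C$ such that
$$K_\zeta(I,h\cdot I)\ge C^{-1}(1+\rho)^{-C}\kappa(h)^{-1/2}e^{-\zeta\rho},\qquad\rho=\operatorname{dist}(I,h\cdot I), \tag{3.2}$$
whenever $|\det h|=1$. The next lemma adapts the Green function argument of Anker and Zhang (2022) to groups which need not be discrete or torsion free.

**Lemma 3.2.** Let $0<\zeta_0<\theta-1/2$. There is a positive $H$-invariant function $\pi$ on $\mathcal X$, with $\log\pi$ Lipschitz, such that
$$\int\chi\pi\,dx=1,\qquad \mathcal I(\pi):=\int\chi\pi\,|\nabla\log\pi|^2dx<b-4\zeta_0^2 .$$

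**Proof.** Take $\zeta\in(\zeta_0,\theta-1/2)$ and set $\lambda=b/4-\zeta^2$. Let $\psi\ge0$ be smooth, compactly supported and not identically zero. Let $u_j$ solve $(-\Delta-\lambda)u_j=\psi$ in the ball of radius $j$ about $I$, with $u_j=0$ on the boundary and outside. Since $\lambda<b/4$, the $u_j$ are nonnegative and Lipschitz, and they increase to $\int K_\zeta(\cdot,x')\psi(x')dx'$.

Put $\phi_j=\bar u_j$. The outward normal derivative of $u_j$ is nonpositive, so (3.1) and Green's formula give
$$\|\nabla\phi_j\|^2=\int\langle\nabla u_j,\nabla\phi_j\rangle\,dx\le\lambda\|\phi_j\|^2+\int\psi\phi_j\,dx,\qquad \int\psi\phi_j\,dx\le\|\bar\psi\|\,\|\phi_j\|. \tag{3.3}$$
All these norms are finite, by (3.1). By monotone convergence,
$$\int\psi\phi_j\,dx\ \uparrow\ \int_H\iint\psi(x)K_\zeta(h\cdot x,x')\psi(x')\,dx\,dx'\,dh .$$
Multiplying $h$ on either side by matrices from a compact subset of $SL_p$ changes $\kappa(h)$ by a bounded factor. By (2.1) and (3.2), for each $\varepsilon>0$ the inner double integral is therefore at least a positive constant times $\kappa(h)^{-1/2-\zeta-\varepsilon}$. As $1/2+\zeta<\theta$, the limit is infinite. Now (3.3) shows first that $\|\phi_j\|\to\infty$, and then that, for some $j$,
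$$\|\nabla\phi_j\|^2<(b/4-\zeta_0^2)\|\phi_j\|^2 .$$

Let $e(x)=\exp\{-C_0\operatorname{dist}(x,H\cdot I)\}$. This function is invariant and satisfies $|\nabla e|\le C_0e$. It has finite norm, because $e^2\le e\le\text{const}\cdot\bar v$. Hence the last inequality remains true for $\phi=\phi_j+\varepsilon e$ with $\varepsilon>0$ small. The function $\phi_j$ is Lipschitz and vanishes beyond a bounded distance from $H\cdot I$, so $\log\phi$ is Lipschitz. Take $\pi=\phi^2/\|\phi\|^2$. QED.

**Theorem 3.1.** If $\theta>1/2$, then $\liminf_{n\to\infty}n^2(M_n(G)-M_n)\ge(2\theta-1)^2$.

**Proof.** Take $B$ and $c$ from Lemma 3.1, and $\pi$ from Lemma 3.2. The function $\pi$ does not depend on $n$. Write $S=e^\tau x$ with $x\in\mathcal X$, and normalize $dS$ to be $d\tau\,dx$. Extend our functions by $\pi(S)=\pi(x)$ and $\tilde\chi(S)=\chi(x)1_{[0,1]}(\tau)$. Then $\int_{\tilde H}\tilde\chi(g\cdot S)\,dg$ is a positive constant.

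Suppose that $F(S,\Sigma)\ge0$ is a.e. invariant under each $g\in\tilde H$, acting on both arguments. Then
$$\iint\tilde\chi(\Sigma)F\,dS\,d\Sigma=\iint\tilde\chi(S)F\,dS\,d\Sigma. \tag{3.4}$$
To see this, integrate over $g$ the identity
$$\iint\tilde\chi(\Sigma)\tilde\chi(g\cdot S)F\,dS\,d\Sigma=\iint\tilde\chi(g^{-1}\cdot\Sigma)\tilde\chi(S)F\,dS\,d\Sigma$$
and use unimodularity.

By (3.4), $\tilde\chi(S)\pi(\Sigma)f(S|\Sigma)$ is a probability density. Let $\mathbb E$ be the corresponding expectation. Put $A=S^{1/2}\Sigma^{-1}S^{1/2}$, let $\xi(A)$ be the ratio of its largest to its smallest eigenvalue, and let $W\sim W_p(I,n)$. Again by (3.4),
$$\mathbb EL(\Sigma,B)\le c,\qquad \mathbb EL(\Sigma,S/n)=U_n,\qquad \mathbb E\{\xi(A)|\nabla\log\pi(\Sigma)|^2\}=\mathcal I(\pi)\,E\xi(W). \tag{3.5}$$

Given $S$, the law of $A$ is that of $W$ reweighted by $\pi(\Sigma)/\pi(S)$. Because $\log\pi$ is Lipschitz, this factor lies between $\xi(A)^{-C}$ and $\xi(A)^C$ for a fixed $C$. Moreover $E\xi(W)^a\to1$ for each real $a$. Indeed $W/n\to I$ in probability, and any fixed moment of $\operatorname{tr}(W/n)$ or $\operatorname{tr}(nW^{-1})$ is bounded for large $n$. It follows that $\mathbb E\{\xi(A)|S\}$ is bounded, uniformly in $S$ and in large $n$.

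Let $X=\mathbb E(A|S)-nI$. We claim that
$$\tfrac12\operatorname{tr}X^2\le\mathbb E\{\xi(A)|\nabla\log\pi(\Sigma)|^2\,\big|\,S\}. \tag{3.6}$$
After a congruence, which is an isometry, we may take $S=I$. For symmetric $Y$,
$$\int\pi(\Sigma)f(e^{2tY}|\Sigma)\,d\Sigma=\int\pi(e^{tY}\Sigma e^{tY})f(I|\Sigma)\,d\Sigma .$$
For large $n$, the moment bounds above allow differentiation under both integrals at $t=0$. This gives
$$-\operatorname{tr}(YX)=\mathbb E\{\partial_{Y\Sigma+\Sigma Y}\log\pi(\Sigma)\,|\,S\}.$$
The squared length of $Y\Sigma+\Sigma Y$ at $\Sigma$ is
$$\operatorname{tr}Y^2+\operatorname{tr}(\Sigma^{-1}Y\Sigma Y)\le2\xi(A)\operatorname{tr}Y^2 .$$
Taking $Y=X$ and applying the Cauchy–Schwarz inequality proves (3.6). In particular, $X$ is bounded uniformly in $S$ and in large $n$.

The conditional expected loss given $S$ is minimized by $S^{1/2}(nI+X)^{-1}S^{1/2}$. The minimum is smaller than the value at $S/n$ by
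$$\operatorname{tr}(X/n)-\log\det(I+X/n)\le\{1+O(1/n)\}\operatorname{tr}X^2/(2n^2).$$
With (3.5) and (3.6), this yields
$$c\ge U_n-\{1+o(1)\}\,\mathcal I(\pi)\,n^{-2},$$
where the $o(1)$ does not depend on the estimator. By (1.1),
$$\liminf n^2(M_n(G)-M_n)\ge b-\mathcal I(\pi)>4\zeta_0^2 .$$
Let $\zeta_0\uparrow\theta-1/2$. QED.

**Corollary 3.1.** Let $p=2$. A $G$-equivariant minimax estimator exists for every $n\ge2$ if and only if $G$ has an invariant line or $\theta\le1/2$. It can then be taken $G$-monotonic. For all other groups,
$$M_n(G)=M_n+(2\theta-1)^2n^{-2}+o(n^{-2}),$$
and the maximum risk of the monotonic estimator of Theorem 2.1 has the same expansion.

**Proof.** **(Sufficiency).** This is Corollary 2.1, together with the discussion preceding Proposition 2.1.

**(Necessity).** If there is no invariant line and $\theta>1/2$, Theorem 3.1 gives the lower bound in the expansion. In particular, $M_n(G)>M_n$ for large $n$. Theorem 2.2 with $\beta=\theta$ gives the upper bound. QED.

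## 4. Properties of $\mathcal F$.

We now show that the threshold in Theorem 3.1 is the right one in every dimension. Let
$$q(z)=\frac{z(z-1-\log z)}{(z-1)^2}=\int_0^1\frac{tz}{1-t+tz}\,dt,\qquad z>0 .$$
This function is increasing, and $q(1)=1/2$.

**Theorem 4.1.** If $\theta<\beta\le q\big(\frac{n-p+1}{n+p-1}\big)$, then $\hat\Sigma^\beta$ is $G$-equivariant and minimax. In particular, when $\theta<1/2$, a $G$-equivariant minimax estimator exists for all large $n$.

**Proof.** The estimate of Harish-Chandra (1958) for the basic spherical function states that, for $|\det g|=1$,
$$\int_{O(p)}\omega_k(g\cdot I)^{1/2}dk\le C\kappa(g)^{-1/2}\{1+\log\kappa(g)\}^C .$$
We have $2\beta\le1$, $\beta>\theta$ and $\kappa(h^{-1})=\kappa(h)$. Jensen's inequality therefore shows that the denominator of (1.5) is finite. So is the numerator, since $d_1S\le B_g\le d_pS$. Equivariance follows from the invariance of $dh$ and from homogeneity.

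The triangular group acts transitively by isometries. Hence $\nabla\log\omega_g$, the field $B_g$ and its covariant derivative are bounded uniformly in $g$ and $S$, and we may differentiate under the integrals. For the same reason $J(B_g)$ is a constant, which we compute at $g=S=I$. There $\partial(\hat\Sigma_T)_{ij}/\partial s_{ij}=d_j$ for $i\ge j$, so
$$J(B_g)=\sum_j(n+p+1-2j)d_j=p .$$
Also, $\partial_B\log t_{ii}=\frac12(T^{-1}\cdot B)_{ii}$ gives
$$2\,\partial_B\log\omega_g=n\operatorname{tr}(S^{-1}B)-\operatorname{tr}(B_g^{-1}B).$$

Let $\langle\cdot\rangle$ denote the weighted mean in (1.5), and now put $B=\hat\Sigma^\beta=\langle B_g\rangle$. The last two displays give
$$J(B)=p+\beta\{\operatorname{tr}(\langle B_g^{-1}\rangle B)-p\}.$$
Let $z_1,\dots,z_p$ be the eigenvalues of $B^{-1}B_g$. We have $\langle\sum z_i\rangle=p$ and $\det(S^{-1}B_g)=\prod d_i$. Therefore
$$\alpha(B)=\Big\langle\sum_i\Big\{z_i-1-\log z_i-\beta\frac{(z_i-1)^2}{z_i}\Big\}\Big\rangle=\Big\langle\sum_i\frac{(z_i-1)^2}{z_i}\{q(z_i)-\beta\}\Big\rangle .$$
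This is nonnegative because $z_i\ge d_1/d_p=(n-p+1)/(n+p-1)$. Apply Lemma 2.1. QED.

In the applications we use the polar form of Haar measure on $GL_m$. Under it, the logarithms $x_i$ of the singular values have density proportional to $\prod_{i<j}\sinh|x_i-x_j|$.

**Corollary 4.1.** Let $p=p_1p_2$ with $p_1,p_2\ge2$, and let $G=\{g_1\otimes g_2:g_i\in GL_{p_i}\}$. A $G$-equivariant minimax estimator exists for every $n\ge3(p-1)$.

**Proof.** Normalize $|\det g_i|=1$. Let $x_i$ and $x'_j$ be the logarithms of the singular values of $g_1$ and $g_2$, and put
$$D=\sum_{i<k}|x_i-x_k|+\sum_{j<l}|x'_j-x'_l| .$$
The Haar density is $O(e^D)$. The number $\log\kappa(g_1\otimes g_2)$ is the sum of $|x_i+x'_j-x_k-x'_l|$ over the unordered pairs $\{(i,j),(k,l)\}$. The pairs with $i=k$ or $j=l$ contribute at least $2D$. The others contribute at least $D$, since $|s+t|+|s-t|\ge|s|+|t|$. Thus $\theta\le1/3<2\log2-1=q(1/2)$. Finally, $n\ge3(p-1)$ means $(n-p+1)/(n+p-1)\ge1/2$. QED.

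This is the group of changes of row and column coordinates for matrix-valued observations, the setting of Hoff, McCormack and Zhang (2023). Here $\Sigma$ is unrestricted. In Gerard and Hoff (2015), by contrast, $\Sigma$ is itself a Kronecker product.

Our second application is to variables divided into several sets, each with arbitrary coordinates. Two sets of nearly equal size can lie on the boundary $\theta=1/2$. We treat them directly, by shrinking the canonical correlations.

**Theorem 4.2.** Let $p=2k+m$ with $m\in\{0,1\}$, and let $G$ be the block diagonal group $GL_k\times GL_{k+m}$. A $G$-equivariant minimax estimator exists for every $n\ge p$.

**Proof.** Let $S_0$ be the block diagonal part of $S$, and let $u_1\ge\dots\ge u_k$ be the squared sample canonical correlations. Let $Z$ be the set where two of the $u_i$ coincide or, if $m=1$, where $u_k=0$. It is invariant, closed, semialgebraic and of codimension at least two.

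Off $Z$, let $\Pi_i$ be the spectral projection of $(S_0^{-1}S-I)^2$ for the eigenvalue $u_i$, and let $\Pi_0=I-\sum_{i=1}^k\Pi_i$. Put $e_i=(d_{p+1-i}-d_i)/2$, so that $e_1>\dots>e_k>0$. Define $B=S/n$ on $Z$ and, elsewhere,
$$B=\sum_{i=1}^k\{d_iS+e_i(1-u_i)S_0\}\Pi_i+n^{-1}S\,\Pi_0 .$$
This estimator is $G$-equivariant, and it is smooth off $Z$.

In canonical coordinates $S$ becomes the matrix $S(u)$, the direct sum of the blocks
$$C_i=\begin{pmatrix}1&\sqrt{u_i}\\ \sqrt{u_i}&1\end{pmatrix}$$
and, if $m=1$, of the number $1$. The corresponding blocks of $B$ are $d_iC_i+e_i(1-u_i)I$ and $1/n$. So $S^{-1}B$ has the eigenvalues $d_i+e_i(1\pm\sqrt{u_i})$, together with $d_{k+1}=1/n$ if $m=1$. It follows that
$$\operatorname{tr}(S^{-1}B)=\sum_{i=1}^pd_i,\qquad\det(S^{-1}B)\ge\prod_{i=1}^pd_i,\qquad\partial_Bu_i=-2e_iu_i(1-u_i).$$

Where the $u_i$ are distinct and positive, $S=g\cdot S(u)$ defines local coordinates $(g,u)$. In these coordinates $dS$ is proportional to $\mu(u)\,du\,dg$, with
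$$\mu(u)=\prod_iu_i^{(m-1)/2}(1-u_i)^{-(p+1)/2}\prod_{i<j}(u_i-u_j).$$
This is the usual Jacobian, obtained from the singular value decomposition of $S_{11}^{-1/2}S_{12}S_{22}^{-1/2}$. For each $u$, the component of $B$ along $G$ is a left invariant field. It has divergence zero because $G$ is unimodular. Using $(p-1)/2=(m+1)/2+k-1$, we get
$$-\operatorname{div}B=\frac1\mu\sum_i\frac{\partial}{\partial u_i}\{2e_iu_i(1-u_i)\mu\}=\sum_ie_i\Big\{m+1+2\sum_{j\ne i}\frac{u_i(1-u_j)}{u_i-u_j}\Big\}.$$
For $i<j$ we have $e_i\ge e_j$, and hence
$$\frac{e_iu_i(1-u_j)-e_ju_j(1-u_i)}{u_i-u_j}\ge e_i .$$
Thus $-\operatorname{div}B\ge\sum_{i\le k}e_i(p+1-2i)$, and
$$J(B)\le n\sum_{i=1}^pd_i-2\sum_{i=1}^ke_i(p+1-2i)=\sum_{i=1}^p(n+p+1-2i)d_i=p .$$
So $\alpha(B)\ge0$ a.e., and Lemma 2.1 applies. QED.

**Theorem 4.3.** Let $G$ be the block diagonal group $GL_{p_1}\times\dots\times GL_{p_r}$, where $p_1\ge\dots\ge p_r$ and $\sum p_l=p$. A $G$-equivariant minimax estimator exists for all large $n$ if and only if $2p_1\le p+1$.

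**Proof.** Let $x_1,\dots,x_p$ be the logarithms of the singular values of the blocks of $h\in H$. Then $\log\kappa(h)=\sum_{i<j}|x_i-x_j|$. The Haar density is proportional to the product of $\sinh|x_i-x_j|$ over the pairs lying in a common block.

**(Necessity).** Let one $x_i$ of the first block exceed the other coordinates by about $t$, while their mutual gaps stay between two positive constants. The density is then of order $e^{(p_1-1)t}$, and $\kappa$ is of order $e^{(p-1)t}$. Hence $\theta\ge(p_1-1)/(p-1)$. This exceeds $1/2$ when $2p_1>p+1$, and Theorem 3.1 applies.

**(Sufficiency).** If $2p_1$ equals $p$ or $p+1$, merge the other blocks and use Theorem 4.2. Suppose now that $2p_1<p$. For a level $t$, let $a_l$ be the number of indices in block $l$ with $x_i>t$, and let $a=\sum a_l$. By the Cauchy–Schwarz inequality,
$$\sum_la_l(p_l-a_l)\le p_1\sum_l\Big(a_l-\frac{a_l^2}{p_l}\Big)\le\frac{p_1}p\,a(p-a).$$
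Integrating over $t$, we see that the sum of $|x_i-x_j|$ within blocks is at most $(p_1/p)\log\kappa(h)$. Hence $\theta\le p_1/p<1/2$, and Theorem 4.1 applies. QED.

Two points remain open. For $p\ge3$ we have not settled the case $\theta=1/2$ for a general group. For $\theta>1/2$, Theorem 3.1 excludes minimaxity only for large $n$, and does not say from which $n$ onward.
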